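# Fitted Gaussian mixtures can need exponentially many components to clone a data set

Claude

*Autonomous unpublished manuscript*

## Abstract

To find out which statistics a neural network uses, one can train it on a "clone" of the data in which each class is replaced by a Gaussian with the same mean and covariance. When this clone fails, the obvious remedy is to split each class into $M$ clusters and fit a Gaussian to each. Here, we determine how much this can achieve for data obtained by applying a Lipschitz map to Gaussian noise. Whatever the clustering, a mixture fitted to such a distribution stays within Wasserstein distance $O(\sqrt{\log M})$ of the single Gaussian, in any dimension.

We then consider a fixed network that averages a function of $N$ image patches, which share a mean and a non-degenerate covariance within each class. If the limiting Gaussian dynamics is regular, all mixtures fitted to $n$ images per class give the same SGD trajectory over bounded times, up to an error $O(M/n+\log(2M)/N+\eta)$ at learning rate $\eta$.

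Finally, we construct two textures on which a convolutional ReLU network, with one hidden layer and a small initial read-out, reaches nearly 100% test accuracy from one real image per class. Over the same period, it reaches nearly 0% from any fitted mixture with at most $\min(cn,e^{cN})$ components. This is sharp up to the constants, since $\min(n,e^{CN})$ components suffice.

## 1 Introduction

Gaussian mixtures are the standard model of structured data in the theory of learning. They make training analytically tractable, and they often predict the performance of simple classifiers on real images (Seddik et al., 2020; Loureiro et al., 2021; Dandi et al., 2023).

Refinetti, Ingrosso and Goldt (2023) turned this model into an experimental tool. They trained networks on a clone of CIFAR10 with one Gaussian per class, and tested them on the real images. The learning curve followed that of ordinary training for a short while, and then left it. To follow it for longer, they used generative neural networks, which give up the tractability of the Gaussian model.

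They also asked whether more Gaussians would help. On a binary task, clones with two and with ten Gaussians left the true learning curve at the same step (their Section 4 and Figure 5C). Yet Gaussian mixtures can approximate any distribution. The experiment therefore leaves open whether a hundred components, or a better choice of clusters, would do much better.

Here, we prove lower bounds that hold for every choice of clusters, including subclass labels, $k$-means and the soft clusters of the EM algorithm. For images with $N$ patches and training sets with $n$ images per class, the relevant quantity is

$$
\varepsilon=\frac Mn+\frac{\log(2M)}N. \tag{1}
$$

We show that, for concentrated and stationary data, a fixed network with global average pooling cannot tell $M$ fitted Gaussians from one while $\varepsilon$ is small. A mixture can escape in only two ways. It can have exponentially many components, or it can have so many that an average component is fitted to a bounded number of images.

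We begin with a toy model in which the Gaussian clone teaches the network the opposite of the correct rule, and we count the components needed to repair it (Section 2). We then prove the general results: a dimension-free bound on the mixture itself, and a bound on SGD over finite times under a regularity assumption (Section 3). Section 4 discusses their scope. The longer proofs are in Appendix A.

### 1.1 Further related work

**Learning statistics of increasing order.** Belrose et al. (2024) and Ure et al. (2026) gave further evidence that networks use low-order statistics first. Bardone and Goldt (2024) and Bardone et al. (2026) analysed the cost of learning higher cumulants in solvable models. These works vary the order of the statistics. We vary the number of components.

**Gaussian universality and its failure.** Dandi et al. (2023) proved that finitely many Gaussians suffice for generalised linear models when a conditional one-dimensional central limit theorem holds. Failures of Gaussian models were found by Ingrosso and Goldt (2022), Pesce et al. (2023), and Mai and Liao (2024). Those results concern a Gaussian model attached to a prescribed clustering. We know of no earlier lower bound for training dynamics that covers all clusterings, or exponentially many components.

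**Replacing clusters by their moments.** The closest mathematical question is the covariance loss problem of Boedihardjo, Strohmer and Vershynin (2021). They replace each of $M$ clusters by its mean, and bound the covariance lost under the best partition. Our clusters keep their full covariance, so no covariance is lost, and our bounds hold for every partition.

**Tools.** We combine inequalities of Gelbrich (1990) and Talagrand (1996). Controlling a conditioned measure through its entropy goes back to Marton (1986). Uniform control of all subsets of a sample is familiar from robust statistics (Steinhardt et al., 2018). Equation (11) is a vector version of an inequality of Gebelein type (see Beśka and Ciesielski, 2006). Radial transformations of Gaussians are a classical model of image patches (Lyu and Simoncelli, 2009).

## 2 A toy model

**Notation.** We write $W$ for the 2-Wasserstein distance, $\nu(\psi)=\int\psi\,d\nu$, and $\mathcal G[\nu]$ for the possibly degenerate Gaussian with the mean and covariance of $\nu$. An image is a list of patches $x=(z_1,\dots,z_N)$ with $z_i\in\mathbb R^r$. Its pooled averages are

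$$
U_\psi(x)=\frac1N\sum_{i=1}^N\psi(z_i).
$$

The two classes $y=\pm1$ are equally likely and have laws $P_y$. The empirical law of $n$ independent training images from class $y$ is $\hat P_y$. Test accuracy always refers to $P_\pm$. All functions are measurable. Positive constants $c,C$ may change from line to line, but never depend on $n,N,M$, the learning rate or the clustering.

**Clones.** An *$M$-fit* of a probability measure $\nu$ is any mixture

$$
Q=\sum_{j=1}^M p_j\,\mathcal G[\nu_j],\qquad\text{where }\ \nu=\sum_{j=1}^M p_j\nu_j, \tag{2}
$$

the $\nu_j$ are probability measures, and $p_j\ge0$. Terms of weight zero are ignored. Hard clusters give $M$-fits. So does every iterate of unregularised, full-covariance EM after its first update, because the update matches moments weighted by the responsibilities. The clustering may depend arbitrarily on the training set and on the initial network.

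**Network.** We study networks that end in global average pooling and a linear read-out:

$$
f_\theta(x)=U_{\phi_\theta}(x).
$$

Let $\phi'_\theta(z)$ be the parameter gradient of $\phi_\theta(z)$ returned by backpropagation, with $\mathrm{ReLU}'(0)=0$. Training on a pair of distributions $Q_\pm$ with loss $\ell(yf)$ means drawing a fresh image $x_{s,y}\sim Q_y$ from each class at step $s$ and setting

$$
\theta_{s+1}=\theta_s-\frac\eta2\sum_y y\,\ell'\big(yf_{\theta_s}(x_{s,y})\big)\,U_{\phi'_{\theta_s}}(x_{s,y}). \tag{3}
$$

In this section, $\ell(u)=\log(1+e^{-u})$.

### 2.1 The Gaussian clone exchanges the two classes

Fix any patch size $r\ge1$. The toy images consist of independent, non-overlapping patches, so $P_y=\nu_y^{\otimes N}$. A patch is generated as

$$
z=R_y(\chi)\,\xi/\chi,\qquad \xi\sim\mathcal N(0,I_r),\quad\chi=\|\xi\|.
$$

To choose the radial profiles $R_\pm$, define

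$$
\varrho(R)=\frac{\mathbb E R(\chi)}{\sqrt{\mathbb E R(\chi)^2}},\qquad \varrho_0=\frac{\mathbb E\chi}{\sqrt r}<1.
$$

Take $R_-\propto\min(\chi,h_0)$. Its ratio $\varrho_-=\varrho(R_-)$ tends to one as $h_0\to0$, so we can fix $h_0$ with $\varrho_->\varrho_0$. Next take

$$
R_+\propto\min(\chi,h_0)+\lambda\min\big((\chi-h_1)_+,1\big).
$$

As $\lambda$ increases from zero to infinity, $\varrho(R_+)$ moves continuously from $\varrho_-$ to a limit that is at most $\mathbb P(\chi>h_1)^{1/2}$, by Cauchy–Schwarz. For $h_1$ large, some $\lambda$ therefore gives $\varrho(R_+)=\varrho_0^2/\varrho_-$.

Finally, scale the profiles so that $\nu_y$ has covariance $\sigma_y^2I$, with $\sigma_-=1$ and $\sigma_+=\varrho_-/\varrho_0>1$. Each patch is a bounded Lipschitz function of $\xi$, and is non-zero almost surely.

Let $\gamma_y=\mathcal G[\nu_y]$. By construction,

$$
\mathbb E_{\nu_y}\|z\|=\varrho(R_y)\sigma_y\sqrt r=\varrho_0\sigma_{-y}\sqrt r=\mathbb E_{\gamma_{-y}}\|z\|.
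$$

Call $\psi$ *homogeneous* if $\psi(tz)=t\psi(z)$ for $t\ge0$. Under all four laws, the direction of $z$ is uniform and independent of its norm. Hence

$$
\nu_y(\psi)=\gamma_{-y}(\psi)\qquad\text{for every homogeneous }\psi\text{ of linear growth}. \tag{4}
$$

A ReLU network without hidden biases is homogeneous, whatever its depth and width. To its pooled features, each real class looks like the clone of the other class.

### 2.2 Adding Gaussians does not undo the exchange

Our first result does not depend on how the network is trained.

**Theorem 1.** *Consider the toy data, and fix $M\ge1$ and $\Lambda\ge1$. With probability at least $1-C\Lambda\varepsilon$ over the training set, the following holds simultaneously for all $M$-fits $Q_\pm$ of $\hat P_\pm$ and all classifiers $f=b+U_\psi$ with $b\in\mathbb R$, $\psi$ homogeneous and $|\psi(z)|\le\Lambda\|z\|$.*

*If the mean logistic loss of $f$ on the clone is at most $0.15$, then its test accuracy on the real data is at most $C\Lambda^2/N$. The constant depends only on $\nu_\pm$.*

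For fixed $\Lambda$ and small $\varepsilon$, every such network that learns the clone thus misclassifies almost every real image.

### 2.3 How many Gaussians does SGD need?

Now take one hidden layer of any fixed width $q$, with all parameters trained:

$$
\phi_\theta(z)=b+\sum_{k=1}^q a_k\,\mathrm{ReLU}(w_k\cdot z). \tag{5}
$$

**Theorem 2.** *Consider the toy data and the network (5), started from any $\theta_0$ with $|a_k|<\|w_k\|$ for all $k$. There is a time $T_0$ with the following property. For every $T>T_0$ and $\delta\in(0,1/2)$, there are $c,C>0$ such that, for all $\eta\le c$, $N\ge C$ and $n\ge1$:*

1. *Train on any $M$-fits of $\hat P_\pm$ with $M\le\min(cn,e^{cN})$. With probability at least $1-\delta$, the test accuracy is at most $\delta$ at every step with $T_0\le s\eta\le T$.*
2. *Train on $\hat P_\pm$. With probability at least $1-\delta$, the test accuracy is at least $1-\delta$ at all these steps.*
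3. *Conclusion 2 also holds for training on suitable $M$-fits with $M\le\min(n,e^{CN})$.*

*Probabilities are over the training set and SGD. The constants may depend on $\nu_\pm,\theta_0,T$ and $\delta$.*

Part 2 includes $n=1$. A single real image per class therefore succeeds where $e^{cN}$ Gaussians, fitted to an arbitrarily large training set, fail.

## 3 Fitted mixtures collapse onto a single Gaussian

The identity (4) is special to the toy model, but the small effect of extra components is general. Call a distribution *$\kappa$-generated* if it is the law of $\Psi(\xi)$, where $\xi$ is a standard Gaussian vector and $\Psi$ is $\sqrt\kappa$-Lipschitz. Examples are the output of a GAN with Gaussian latent variables and a Lipschitz generator, the uniform law on a box, and our toy classes. For cubes of fixed side and for the toy classes, $\kappa$ does not grow with the dimension.

### 3.1 M components give O(log M) non-Gaussian directions

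**Theorem 3.** *Let $P$ be $\kappa$-generated on $\mathbb R^D$, let $G=\mathcal G[P]$, and let $Q=\sum_jp_jG_j$ be any $M$-fit of $P$. Then*

$$
W^2(Q,G)\le\sum_jp_jW^2(G_j,G)\le2\kappa\log M. \tag{6}
$$

*Moreover, for every $\delta>0$ there is a subspace $E$ of dimension at most $2\kappa\delta^{-2}\log M$ such that the projections of $Q$ and $G$ on any unit vector orthogonal to $E$ are within distance $\delta$.*

*Proof.* Write $P=\sum_jp_jP_j$, with $G_j=\mathcal G[P_j]$. Mixing optimal couplings gives the first inequality. Since $dP_j/dP\le1/p_j$, the inequalities of Gelbrich and Talagrand, recalled in Appendix A.1, give

$$
W^2(G_j,G)\le W^2(P_j,P)\le2\kappa\,\mathrm{KL}(P_j\|P)\le2\kappa\log(1/p_j).
$$

Averaging proves (6). For an optimal coupling $(X,X')$ of $Q$ and $G$, the matrix $\mathbb E(X-X')(X-X')^\top$ has trace at most $2\kappa\log M$. Let $E$ be the span of its eigenvectors with eigenvalue above $\delta^2$. ∎

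Consider the uniform law on $[-1,1]^D$. Since $W^2$ is additive over products, $W^2(P,G)$ is a positive constant times $D$. By (6), a fit needs $e^{cD}$ components just to halve the distance to $P$.

The same example shows that the order $\log M$ is attained. Cluster by the signs of $k$ coordinates, so that $M=2^k$. The fit is a product measure with $k$ factors

$$
Q_1=\tfrac12\mathcal N(-\tfrac12,\tfrac1{12})+\tfrac12\mathcal N(\tfrac12,\tfrac1{12})
$$

and $D-k$ factors $\mathcal N(0,\tfrac13)$. Thus $W^2(Q,G)$ is a positive constant times $k$.

### 3.2 Pooled networks follow the same trajectory on every fit

We now allow patches to be dependent and to overlap. Extracting patches is a linear map, whose squared norm is the largest number of patches containing one pixel. Linear maps send $M$-fits to $M$-fits, so we may regard the list of patches as the data.

For patch laws $\nu=(\nu_+,\nu_-)$, define the *patch flow*

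$$
\frac{d\bar\theta}{dt}=-F_\nu(\bar\theta),\qquad F_\nu(\theta)=\frac12\sum_y y\,\ell'\big(y\nu_y(\phi_\theta)\big)\,\nu_y(\phi'_\theta),\qquad\bar\theta(0)=\theta_0. \tag{7}
$$

We make two assumptions.

**(A1) Data.** Each $P_y$ is $\kappa$-generated. All its patches have the same mean $\mu_y$ and the same covariance $S_y\succ0$. We put $\gamma_y=\mathcal N(\mu_y,S_y)$.

**(A2) Network.** The first three derivatives of $\ell$ are bounded. The patch flow for $\gamma$ exists on $[0,T]$. On the closed $\delta_0$-neighbourhood $\Theta$ of its path, for some $\delta_0>0$, the field $F_\gamma$ is $K$-Lipschitz and
$$|\phi_\theta(z)|+\|\phi'_\theta(z)\|\le K(1+\|z\|).$$

With logistic loss, (A2) holds for every $T$ for a feedforward patch network of any fixed depth whose activations have bounded first and second derivatives. In that case $F_\gamma$ is the locally Lipschitz gradient of a non-negative function, so its flow is global. For ReLU networks, the growth bound holds on bounded parameter sets, while the Lipschitz condition is an assumption. We verify it for Theorem 2 in Appendix A.5.

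**Theorem 4.** *Assume (A1) and (A2), and fix $M\ge1$. There is a random variable $Z$, determined by the training set and satisfying $\mathbb EZ\le C\varepsilon$, such that the following holds. For all $M$-fits $Q_\pm$ of $\hat P_\pm$ and all $\eta\in(0,1]$, the iterates (3) obey*

$$
\mathbb E_{\rm SGD}\min\Big\{1,\ \max_{s\le T/\eta}\|\theta_s-\bar\theta(s\eta)\|\Big\}\le C(Z+\eta), \tag{8}
$$

*where $\bar\theta$ is the patch flow for $\gamma$. The constant depends only on $\kappa,r,\mu_y,S_y,\ell,K,\delta_0,T$ and the number of parameters. The result includes $n=\infty$, meaning $\hat P_y=P_y$ and $M/n=0$.*

The curve $\bar\theta$ depends on neither $M$ nor the clustering. Suppose that the single Gaussian clone misses the real trajectory by a fixed amount before time $T$. For large $N$ and small $\eta$, so does every fit with $M\le\min(cn,e^{cN})$, with high probability.

A direct coupling based on Theorem 3 would suggest an error of order $\sqrt\varepsilon$. The error is linear in $\varepsilon$ because all fits have the same first two moments, so the first-order effects of the clusters cancel. Appendix A.6 shows that both terms of $\varepsilon$ are attained by the pooled averages that enter the gradient.

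## 4 Discussion

**What more components can capture.** Natural images have global factors, such as pose and illumination, that make $\kappa$ large. Theorem 3 extends to this case. Let $P=\int P_\omega\,\pi(d\omega)$, where the latent variable $\omega$ is arbitrary and each $P_\omega$ is $\kappa$-generated.

Given an $M$-fit $Q$ of $P$, draw $\omega$, then the image, then its cluster $j$. Let $P_{\omega,j}$ be the conditional law of the image, and put $\tilde P_j=\int P_\omega\,\pi(d\omega\mid j)$. The proof of (6), applied conditionally on $\omega$, gives

$$
W^2\Big(Q,\sum_jp_j\mathcal G[\tilde P_j]\Big)\le\mathbb E\,W^2(P_{\omega,j},P_\omega)\le2\kappa\,\mathbb E\log\frac1{\mathbb P(j\mid\omega)}\le2\kappa\log M.
$$

The comparison mixture uses only the joint law of $(\omega,j)$ and the means and covariances of the $P_\omega$. Clusters can thus resolve global factors, which may improve the final accuracy. They recover little of the non-Gaussian structure that remains once those factors are fixed.

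**The mixture must be fitted.** No lower bound like Theorem 2 holds for arbitrary Gaussian mixtures. A single image is a Gaussian with zero covariance, and one image per class already trains the toy network correctly. The obstruction comes from matching the moments of clusters that together make up the whole data set.

**Gaussian equivalence can fail from the start.** Refinetti et al. suggest, in their Section 2.3, that a Gaussian model always describes the beginning of training. The toy model limits this suggestion. Starting from a zero read-out, the patch flows for the real data and for the clone produce non-zero predictors that are exact negatives of each other at every positive time (Appendix A.5).

## 5 Concluding perspectives

For concentrated textures and fixed pooled networks, refining a Gaussian clone has little effect on training over bounded times until $M$ is proportional to the sample size or exponential in the image size. In the toy model, that many components are necessary and sufficient to turn an almost always wrong classifier into an almost always right one.

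Theorem 3 does not refer to an architecture, but Theorem 4 uses global pooling and keeps the receptive field fixed. It suggests a mechanism for the two-versus-ten experiment of Refinetti et al., without formally covering their LeNet on CIFAR10. A fully connected layer can align with the few non-Gaussian directions of a fitted mixture, and the number of components it needs over long training times remains to be determined.

## A Details of the proofs

### A.1 Facts about Gaussian measures

**Gelbrich's inequality** states that $W(\mathcal G[\nu],\mathcal G[\nu'])\le W(\nu,\nu')$. To see this, replace an optimal coupling by the joint Gaussian with the same first two moments. The transport cost does not change.

**Talagrand's inequality** states that $W^2(\nu,g)\le2\,\mathrm{KL}(\nu\|g)$ for a standard Gaussian $g$. If $P$ is $\kappa$-generated by $\Psi$ and $P'\ll P$, apply it to the measure with density $(dP'/dP)\circ\Psi$ relative to $g$. Pushing forward by $\Psi$ gives $W^2(P',P)\le2\kappa\,\mathrm{KL}(P'\|P)$.

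**Gaussian concentration** states that a centred, $\sqrt\kappa$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb P(|X|>t)\le2e^{-t^2/2\kappa}$ (Boucheron et al., 2013). For $J$ such functions, a union bound gives

$$
\mathbb E\max_{k\le J}X_k^2\le C\kappa\log(2J). \tag{9}
$$

**The Gaussian Poincaré inequality**, from the same reference, gives $\operatorname{Var}_P h\le\kappa\,\mathbb E_P\|\nabla h\|^2$ for $\kappa$-generated $P$ and polynomial $h$.

**Distance between Gaussians.** If $S\succ0$ and $S'\succeq0$, then

$$
W^2\big(\mathcal N(\mu',S'),\mathcal N(\mu,S)\big)\le\|\mu'-\mu\|^2+\frac{\|S'-S\|_F^2}{\lambda_{\min}(S)}. \tag{10}
$$

Indeed, coupling through the same standard Gaussian costs $\|\mu'-\mu\|^2+\|X\|_F^2$, where $X=S'^{1/2}-S^{1/2}$. This matrix solves $S'^{1/2}X+XS^{1/2}=S'-S$. The self-adjoint operator acting on $X$ has all eigenvalues at least $\lambda_{\min}(S)^{1/2}$.

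**Sums over correlated blocks.** Let $\xi_1,\xi_2,\dots$ be finitely many jointly Gaussian vectors, each standard, with joint covariance $\Gamma$. For square-integrable $h_i$,

$$
\operatorname{Var}\sum_ih_i(\xi_i)\le\|\Gamma\|_{\rm op}\sum_i\operatorname{Var}h_i(\xi_i). \tag{11}
$$

To prove this, write $\xi_i=V_i\xi$ with $\xi$ standard and $V_iV_i^\top=I$. Let $c_{ik}$ be the degree-$k$ Hermite tensor of $h_i$, normalised so that $\operatorname{Var}h_i=\sum_{k\ge1}\|c_{ik}\|^2$. The corresponding tensor of the sum is $\sum_i(V_i^\top)^{\otimes k}c_{ik}$. The matrices $V_i^\top V_i$ are orthogonal projections, so

$$
\sum_i(V_i^\top V_i)^{\otimes k}\preceq\Big(\sum_iV_i^\top V_i\Big)\otimes I\preceq\|\Gamma\|_{\rm op}I.
$$

The map $(c_{ik})_i\mapsto\sum_i(V_i^\top)^{\otimes k}c_{ik}$ therefore has squared norm at most $\|\Gamma\|_{\rm op}$. Summing over $k\ge1$ proves (11).

### A.2 Controlling all clusterings at once

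Fix one class satisfying (A1) and drop the index $y$. For a fit $Q=\sum_jp_jG_j$, let $G_{ji}$ be the marginal of $G_j$ on patch $i$, and put $d_{ji}=W(G_{ji},\gamma)$. Let $\bar x=\mathbb E_Px$, let $\hat P_i$ be the marginal of $\hat P$ on patch $i$, and write $m(\nu)=(\mathbb E_\nu z,\mathbb E_\nu zz^\top)$. Define

$$
A=\frac1N\sum_{j,i}p_jd_{ji}^2,\qquad B=\frac1N\sum_jp_j\big\|\mathbb E_{G_j}(x-\bar x)(x-\bar x)^\top\big\|_{\rm op},
$$

$$
\Delta=\Big\|\frac1N\sum_im(\hat P_i)-m(\gamma)\Big\|.
$$

**Lemma 5.** *Under (A1), $\mathbb E\big[\sup_Q(A+B)+\Delta\big]\le C\varepsilon$, where the supremum is over all $M$-fits of $\hat P$.*

*Proof.* Suppose first that $n=\infty$. Then $\Delta=0$. With $G=\mathcal G[P]$, we have $\sum_id_{ji}^2\le W^2(G_j,G)$. The covariance of $G$ has norm at most $\kappa$ by Poincaré, so the $j$th operator norm in $B$ is at most $(\sqrt\kappa+W(G_j,G))^2$. The claim follows from (6). Now let $n$ be finite.

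*Reduction to hard clusters.* Every decomposition of $\hat P$ has the form

$$
p_j\nu_j=\frac1n\sum_{l=1}^n\rho_{lj}\delta_{x^l},\qquad\rho_{lj}\ge0,\quad\sum_j\rho_{lj}=1.
$$

The quantity $B$ is a sum of norms of linear functions of $\rho$, so it is convex.

For $A$, observe that any mixture $\sum_k\lambda_k\nu_k$ of patch laws has the same first two moments as $\sum_k\lambda_k\mathcal G[\nu_k]$. Gelbrich's inequality gives

$$
W^2\Big(\mathcal G\Big[\sum_k\lambda_k\nu_k\Big],\gamma\Big)\le W^2\Big(\sum_k\lambda_k\mathcal G[\nu_k],\gamma\Big)\le\sum_k\lambda_kW^2(\mathcal G[\nu_k],\gamma).
$$

Thus $\nu\mapsto W^2(\mathcal G[\nu],\gamma)$ is convex. So is its homogeneous extension $p\nu\mapsto pW^2(\mathcal G[\nu],\gamma)$ to finite measures. Hence $A$ is convex in $\rho$ too, and $A+B$ is maximised at one of the $M^n$ hard assignments.

*One fixed assignment.* Let the non-empty clusters have sizes $n_j$, and let $Y_j$ be the matrix whose rows are the vectors $x^l-\bar x$ in cluster $j$. Then

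$$
nNA=\sum_jn_j\sum_id_{ji}^2,\qquad nNB=\sum_j\|Y_j\|_{\rm op}^2.
$$

The Gaussian $G_{ji}$ is fitted to $n_j$ independent patches. Their fourth moments are bounded by concentration, so the empirical mean and covariance have mean squared errors at most $C/n_j$. By (10),

$$
\mathbb Ed_{ji}^2\le C/n_j,\qquad\text{and hence}\qquad\mathbb E[nNA]\le CMN. \tag{12}
$$

The norm $\|Y_j\|_{\rm op}$ is at most twice the maximum of $|u^\top Y_jv|$ over $1/4$-nets of the two unit spheres. These can be chosen with at most $9^{n_j+Nr}$ pairs. Each $u^\top Y_jv$ is centred and $\sqrt\kappa$-Lipschitz in the Gaussian vectors that generate the sample. By (9), $\mathbb E\|Y_j\|_{\rm op}^2\le C(n_j+N)$, so $\mathbb E[nNB]\le C(n+MN)$.

*All assignments.* Both $\sqrt{nNA}$ and $\sqrt{nNB}$ are 1-Lipschitz in the sample. For the second, this follows from $\|\cdot\|_{\rm op}\le\|\cdot\|_F$. For the first, mark a second sample with primes. The triangle inequality, followed by Gelbrich's inequality for the empirical patch laws, gives

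$$
\big(\sqrt{nNA}-\sqrt{nNA'}\big)^2\le\sum_jn_j\sum_iW^2(G_{ji},G'_{ji})\le\sum_l\|x^l-x'^l\|^2.
$$

Centre these two functions and apply (9) over the $M^n$ assignments. This yields

$$
nN\,\mathbb E\sup_Q(A+B)\le C\big(MN+n\log(2M)\big).
$$

Finally, each coordinate of the vector defining $\Delta$ is centred. Its squared gradient with respect to the sample is at most $C(nN)^{-2}\sum_{l,i}(1+\|z_i^l\|^2)$. Poincaré gives

$$
\mathbb E\Delta\le\frac C{\sqrt{nN}}\le C\Big(\frac1n+\frac1N\Big)\le C\varepsilon.\qquad∎
$$

From now on, $Z$ is the sum of $\sup_Q(A+B)+\Delta$ over the two classes.

### A.3 Pooled averages under a fitted mixture

The next lemma needs no continuity, so it applies to ReLU gradients.

**Lemma 6.** *Under (A1), every fit $Q$ of $\hat P$ and every $\psi$ with $|\psi(z)|\le1+\|z\|$ satisfy*

$$
|\mathbb E_QU_\psi-\gamma(\psi)|\le C(A+\Delta),\qquad\mathbb E_Q\big(U_\psi-\gamma(\psi)\big)^2\le C(A+B).
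$$

*Proof.* Let $g$ be any Gaussian on $\mathbb R^r$ and put $d=W(g,\gamma)$. An optimal coupling shows that $\|m(g)-m(\gamma)\|\le C(d+d^2)$.

Choose a closed ball around $m(\gamma)$ on which the corresponding covariance is at least $S/2$. Fix $d_0>0$ so that $d\le d_0$ places $m(g)$ in this ball. There, $g(\psi)$ is a function of $m(g)$ with bounded first and second derivatives. The bounds are uniform in $\psi$, since the derivatives act on the Gaussian density. Let $\mathcal D$ be the first derivative at $m(\gamma)$.

For $d>d_0$, both $g(\psi^2)$ and $\|m(g)-m(\gamma)\|$ are at most $Cd^2$. Combining this with Taylor's theorem for $d\le d_0$, we obtain for every $g$

$$
|g(\psi)-\gamma(\psi)|\le Cd,\qquad\big|g(\psi)-\gamma(\psi)-\mathcal D\big(m(g)-m(\gamma)\big)\big|\le Cd^2. \tag{13}
$$

Apply the second bound to $G_{ji}$ and average with weights $p_j/N$. Since $\sum_jp_jm(G_{ji})=m(\hat P_i)$, the linear terms contribute at most $C\Delta$. This proves the first claim.

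For the second claim, write

$$
\mathbb E_Q\big(U_\psi-\gamma(\psi)\big)^2=\sum_jp_j\Big[\big(\mathbb E_{G_j}U_\psi-\gamma(\psi)\big)^2+\operatorname{Var}_{G_j}U_\psi\Big].
$$

By (13), the squared biases contribute at most $CA$. To bound the variance, fix $j$ and split the patches into two groups.

The patches with $d_{ji}>d_0$ satisfy, by Cauchy–Schwarz,

$$
\mathbb E_{G_j}\Big(\frac1N\sum_{i:\,d_{ji}>d_0}\psi(z_i)\Big)^2\le\frac1N\sum_{i:\,d_{ji}>d_0}G_{ji}(\psi^2)\le\frac CN\sum_id_{ji}^2.
$$

Each remaining patch has covariance at least $S/2$, and $\operatorname{Var}\psi(z_i)\le C$. Centre and whiten each of these patches separately. Their joint covariance then has norm at most $2\|\operatorname{Cov}G_j\|_{\rm op}/\lambda_{\min}(S)$. By (11), their contribution to $U_\psi$ has variance at most $C\|\operatorname{Cov}G_j\|_{\rm op}/N$.

The covariance of $G_j$ is dominated by the matrix appearing in $B$. Adding the two groups and averaging over $j$ proves the claim. ∎

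### A.4 From pooled averages to SGD

**Lemma 7.** *Suppose that (A2) holds with patch laws $\nu_\pm$ of finite second moment in place of $\gamma_\pm$. Let $Q_\pm$ be any image laws such that*

$$
|\mathbb E_{Q_y}U_\psi-\nu_y(\psi)|+\mathbb E_{Q_y}\big(U_\psi-\nu_y(\psi)\big)^2\le\zeta \tag{14}
$$

*whenever $\theta\in\Theta$ and $\psi$ is $\phi_\theta$ or a coordinate of $\phi'_\theta$. Then (8) holds for the patch flow of $\nu$, with right-hand side $C(\zeta+\eta)$.*

*Proof.* Fix $y$ and $\theta\in\Theta$. Put $U=U_{\phi_\theta}$, $V=U_{\phi'_\theta}$, $u=\nu_y(\phi_\theta)$ and $v=\nu_y(\phi'_\theta)$. The vector $v$ is bounded on $\Theta$. Hence the error

$$
\ell'(yU)V-\ell'(yu)v=\ell'(yU)(V-v)+\big(\ell'(yU)-\ell'(yu)\big)v
$$

has second moment at most $C\zeta$. It differs from the linear expression

$$
\ell'(yu)(V-v)+y\ell''(yu)(U-u)v
$$

by at most $C(|U-u|\,\|V-v\|+|U-u|^2)$. By (14), its mean also has norm at most $C\zeta$.

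As long as $\theta_s\in\Theta$, the stochastic gradient is therefore $F_\nu(\theta_s)$, plus a bias of norm at most $C\zeta$, plus a martingale difference $H_s$ with conditional second moment at most $C\zeta$. The flow satisfies its own Euler recursion with error $O(\eta^2)$ per step.

Let $e_s=\theta_s-\bar\theta(s\eta)$, and let $\tau$ be the first step with $\|e_s\|>\delta_0$. For $s\le\min(\tau,T/\eta)$,

$$
\|e_s\|\le K\eta\sum_{k<s}\|e_k\|+C(\zeta+\eta)+\Big\|\eta\sum_{k<\min(s,\tau)}H_k\Big\|.
$$

By Doob's inequality, the maximum of the last term has expectation at most $C\sqrt{\eta\zeta}\le C(\eta+\zeta)$. The discrete Grönwall inequality gives the same bound for the expected maximum of $\|e_s\|$ up to $\min(\tau,T/\eta)$.

If $\tau\le T/\eta$, this stopped maximum exceeds $\delta_0$. Thus the truncated maximum in (8) is always at most $\max(1,1/\delta_0)$ times the stopped one. ∎

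**Proof of Theorem 4.** Lemma 6 and the growth bound in (A2) give (14) with $\nu=\gamma$ and $\zeta=CZ$, for all fits at once. Apply Lemmas 7 and 5. ∎

### A.5 Detailed calculations for the toy model

The toy data satisfy (A1) with constants independent of $N$, because applying a Lipschitz map separately to each patch preserves its Lipschitz constant.

**Proof of Theorem 1.** By Lemma 6,

$$
|\mathbb E_{Q_y}U_\psi-\gamma_y(\psi)|\le C\Lambda Z
$$

for all the fits and functions in the statement. By Lemma 5 and Markov's inequality, the right-hand side is at most $1/2$ with probability at least $1-C\Lambda\varepsilon$. We work on this event.

If the mean loss is at most $0.15$, then the loss on each class is at most $0.3<\ell(1)$. Since $\ell$ is convex and decreasing, $y\,\mathbb E_{Q_y}f\ge1$. By (4),

$$
y\,\mathbb E_{P_{-y}}f=y\big(b+\gamma_y(\psi)\big)\ge\tfrac12.
$$

On each real class, the mean output thus has the wrong sign and magnitude at least $1/2$. The real patches are independent, so the output has variance at most $C\Lambda^2/N$. Chebyshev's inequality finishes the proof. ∎

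**Proof of Theorem 2.** *The two patch flows.* Put $\alpha=\sum_ka_k\|w_k\|$ and $\beta_y=\sigma_y/\sqrt{2\pi}$. Then $\gamma_y(\phi_\theta)=b+\beta_y\alpha$. When no filter vanishes, $\gamma_y(\phi'_\theta)$ is the gradient of this expression. The Gaussian patch flow is therefore the gradient flow of

$$
L(\theta)=\frac12\sum_y\ell\big(y(b+\beta_y\alpha)\big).
$$

Both $\phi_\theta$ and the coordinates of $\phi'_\theta$ are homogeneous up to additive constants. By (4), the real patch flow has the same form with $\beta_+$ and $\beta_-$ exchanged. The following argument applies to both.

The equations of motion are

$$
\dot a_k=-\|w_k\|\,\partial_\alpha L,\qquad\dot w_k=-a_k\frac{w_k}{\|w_k\|}\,\partial_\alpha L,\qquad\dot b=-\partial_bL.
$$

They conserve $\|w_k\|^2-a_k^2>0$, so every filter stays bounded away from zero. Also, $\|\bar\theta(t)-\theta_0\|^2\le tL(\theta_0)$. The flow is thus global and $L$ is smooth near its path, which gives (A2) for every $T$.

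The vectors $(\beta_+,1)$ and $(\beta_-,1)$ are linearly independent, and $|\ell'|=1-e^{-\ell}$. It follows that

$$
-\dot L=(\partial_bL)^2+(\partial_\alpha L)^2\sum_k\big(a_k^2+\|w_k\|^2\big)\ge c\max_y\big|\ell'\big(y(b+\beta_y\alpha)\big)\big|^2\ge c(1-e^{-L})^2.
$$

Hence $L\to0$. Choose $T_0$ so that both flows have loss at most $0.15$ from time $T_0$ onwards. Each then has mean margin at least one on both of its own classes.

By continuity, there is $\delta_1\in(0,1)$ such that these margins are at least $1/2$ within distance $\delta_1$ of either path on $[T_0,T]$. Equation (4) and Chebyshev's inequality show that the test accuracy is at most $C/N$ near the Gaussian path, and at least $1-C/N$ near the real path. It remains to identify the path that SGD follows.

*Part 1.* By Theorem 4, the probability of deviating by more than $\delta_1$ from the Gaussian flow is at most $C(\varepsilon+\eta)/\delta_1$. If $M\le\min(cn,e^{cN})$, then $\varepsilon\le2c+(\log2)/N$. Choose $c$ small and $N$ large.

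*Parts 2 and 3.* We check (14) for the real patch laws. The functions involved are uniformly Lipschitz in $z$, except for bounded multiples of the coordinates of $z\mathbf 1\{u\cdot z>0\}$, where $u$ is a unit vector. For $z$ in the bounded support of $\nu_y$, any $z'$, and $h\in(0,1]$,

$$
\begin{aligned}
\big\|z'\mathbf 1\{u\cdot z'>0\}-z\mathbf 1\{u\cdot z>0\}\big\|
&\le\|z-z'\|+\|z\|\,\mathbf 1\{|u\cdot z|\le\|z-z'\|\}\\
&\le C\,\mathbf 1\{|u\cdot z|\le h\}+C\|z-z'\|/h.
\end{aligned}
$$

Let $p(h)=\max_y\nu_y\{|u\cdot z|\le h\}$. It does not depend on $u$, and it tends to zero as $h\to0$. Write $\nu_x$ for the empirical law of the patches of an image $x$. Integrating the last inequality against an optimal coupling gives

$$
|U_\psi(x)-\nu_y(\psi)|\le C\big(p(h)+W(\nu_x,\nu_y)/h\big).
$$

Thus (14) holds with $\zeta=C(\vartheta+\vartheta^2)$, where

$$
\vartheta=p(h)+\frac1h\max_y\big(\mathbb E_{x\sim Q_y}W^2(\nu_x,\nu_y)\big)^{1/2}.
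$$

Take $Q_y=\hat P_y$. Averaged over the training set, the inner expectation equals $\mathbb E_{x\sim P_y}W^2(\nu_x,\nu_y)$. This does not depend on $n$, and it tends to zero as $N\to\infty$ by the law of large numbers on a compact set. Choosing $h$ small and then $N$ large makes $\vartheta$ arbitrarily small with probability at least $1-\delta/2$. Lemma 7 and Markov's inequality prove part 2.

For part 3, cluster the training images using a grid of cubes of side $h^2$ in $\mathbb R^{Nr}$. At most $\min(n,(C/h^2)^{Nr})$ cubes are occupied. Each cluster has covariance of trace at most $Nrh^4$. Coupling it independently with its Gaussian gives $W^2(Q_y,\hat P_y)\le2Nrh^4$.

Since $W^2(\nu_x,\nu_{x'})\le\|x-x'\|^2/N$, replacing $\hat P_y$ by this fit increases $\vartheta$ by at most $\sqrt{2r}\,h$. The same choice of small $h$ and large $N$ proves part 3. ∎

**Zero initial read-out.** Exchanging $\beta_+$ and $\beta_-$ in $L$ has the same effect as replacing $(a,w,b)$ by $(-a,w,-b)$. Starting from $a=0$ and $b=0$, the two flows therefore give opposite predictors. At that initial point, $|\partial_\alpha L|=|\beta_+-\beta_-|/4>0$. The loss falls below $\log2$ immediately, so the predictors are non-zero at every positive time.

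### A.6 Both terms of the rate are attained

Let $r=1$, let the pixels be independent and uniform on $[-1,1]$, and take $\psi(z)=|z|$. The real mean of $U_\psi$ is $1/2$, while its Gaussian mean is $\sqrt{2/(3\pi)}$. Denote their difference by $c_0>0.039$.

For $n=\infty$, cluster by the signs of $k\le N$ pixels, as in Section 3.1. Each of these pixels has mean absolute value at least $1/2$ under the fit, by Jensen's inequality. With $M=2^k$,

$$
\mathbb E_QU_\psi-\gamma(\psi)\ge c_0\,\frac{\log_2M}N.
$$

For finite $n\ge M$, put each of the first $M-1$ images in its own cluster, and the remaining $n'=n-M+1$ images in one cluster. The singletons contribute $c_0(M-1)/n$ in expectation. For the last cluster, the linear term in (13) has mean zero, and the remainder has mean absolute value at most $C/n'$ by (12). This cluster has weight $n'/n$, so

$$
\mathbb E\big[\mathbb E_QU_\psi-\gamma(\psi)\big]\ge\frac{c_0(M-1)-C}n.
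$$

Neither term of $\varepsilon$ can therefore be reduced by more than a constant factor in the bound on pooled means given by Lemmas 5 and 6.
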